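\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\AC}{\mathsf{AC}}
\newcommand{\NL}{\mathsf{NL}}
\newcommand{\DynAC}{\mathsf{DynAC}}
\newcommand{\CMM}{\mathsf{CMM}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Id}[1]{\mathrm{C}_{#1}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Dynamic Cayley Membership in Varieties of Monoids:\\
A Dichotomy Outside the Completely Regular Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{Cayley Monoid Membership} problem ($\CMM$) asks whether an element of a finite monoid, presented by its multiplication table, lies in the submonoid generated by a set $S$. Arvind et al.\ showed that for commutative monoids the answer can be maintained in constant parallel time ($\DynAC^0$) while single elements enter and leave $S$. We ask which identities can take the place of commutativity. Let $\Id{c}$ be the identity saying that an occurrence of $x$ may be moved as long as it keeps $c$ further occurrences of $x$ on each side. Allowing $\AC^1$ preprocessing throughout, we prove the following.
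\begin{enumerate}
\item For each fixed $c$, $\CMM$ for monoids satisfying $\Id{c}$ is in deterministic $\DynAC^0$ under $O(1)$ changes per step.
\item Suppose a variety of monoids satisfies no $\Id{c}$ and has a finite member that is not completely regular (not a union of groups). Then its $\CMM$ problem is in $\DynAC^0$ if and only if \emph{every} language in $\NL$ is. The same holds for pseudovarieties whose subgroup orders involve finitely many primes.
\item For solvable groups of bounded derived length, $\gen{S}$ is computable from $S$ in $\AC^0$ once the table has been preprocessed. Hence arbitrarily many changes per step can be handled deterministically.
\end{enumerate}
\end{abstract}

\section{Introduction}

This paper concerns the \emph{Cayley Monoid Membership} problem. Its input is the multiplication table of a monoid $M$ with $n$ elements, a set $S\subseteq M$ and an element $t\in M$. The task is to decide whether $t$ lies in the submonoid $\gen{S}$. We write $\CMM(\V)$ when $M$ is promised to come from a class $\V$. In the dynamic version $M$ stays fixed, $S$ changes, and every change and query has to be processed in constant parallel time.

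\paragraph{Background}
The static problem is $\NL$-complete \cite{JLL}, even for nilpotent semigroups \cite{Fl}. Polynomial-size circuits of depth $O(\log\log n)$ suffice for abelian groups and solvable groups of bounded derived length \cite{BKLM}, for commutative semigroups \cite{Fl}, and for all solvable groups \cite{STW}. Such bounds come from short straight-line programs. Fleischer showed that a pseudovariety of monoids has polylogarithmic straight-line programs exactly when it consists of commutative monoids or of Clifford monoids. Stober, Thumm and Wei\ss{} \cite{STW} describe this result and extend it to semigroups.

\paragraph{Dynamic complexity}
We work in the framework of Patnaik and Immerman \cite{PI}, where polynomially many auxiliary bits are updated by an $\AC^0$ circuit after each change. Directed reachability can be maintained in this way under single edge changes \cite{DKMSZ}. That does not settle $\CMM$, because one generator accounts for $n$ edges of the Cayley graph. For a similar reason it does not give $\NL\subseteq\DynAC^0$, an inclusion which to our knowledge is open.

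The closest earlier work is that of Arvind, Datta, Khan, Sharma, Vasudev and Vasudevan \cite{ADK}. They place $\CMM$ for commutative monoids in $\DynAC^0$ under $O(1)$ changes per step. For abelian groups they handle polylogarithmically many changes with randomness, and $O(\log n/\log\log n)$ changes without it.\footnote{An earlier preprint \cite{DKS} states a single-change result for all groups. Its Lemma~12 obtains the join of two subgroups as a product of boundedly many copies of them, which fails for two reflections generating a large dihedral group. We do not use that statement.} Their data structure is a tree of submonoids, and it relies on the join of two submonoids being their product. It is natural to ask how much commutativity the problem itself requires: \emph{for which varieties of monoids can membership be maintained in constant parallel time?} Algebraic classifications are known for a different dynamic problem, that of evaluating a changing word in one fixed monoid \cite{AJP,BTVZ}. We know of none for a changing generating set.

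\paragraph{The results of this paper}
The answer is governed by the following identities, one for each $c\ge1$:
\[
\Id{c}:\qquad
(xy_1\cdots xy_c)\;xy\;(z_1x\cdots z_cx)\;=\;(xy_1\cdots xy_c)\;yx\;(z_1x\cdots z_cx).
\]

$\bullet$ For fixed $c$, membership in monoids satisfying $\Id{c}$ is in $\DynAC^0$ under $O(1)$ insertions and deletions per step (Theorem~\ref{thm:upper}). Already $\Id{1}$ holds in all commutative monoids, in regular bands ($x^2=x$, $xyxzx=xyzx$), and in all monoids with $xyx=x^2y$. For the last class the static problem is $\NL$-complete. Indeed, it contains the monoid formed by $1$, $0$ and the pairs $(u,v)$ with $1\le u<v\le m$, in which $(u,v)(v,w)=(u,w)$ and all other products of pairs are $0$.

$\bullet$ Let $\V$ be the class of finite members of a variety, or a pseudovariety whose subgroup orders involve finitely many primes. Suppose that $\V$ is not completely regular and satisfies no $\Id{c}$. Then, with $\AC^1$ preprocessing, $\CMM(\V)\in\DynAC^0$ if and only if $\NL\subseteq\DynAC^0$ (Theorem~\ref{thm:main}). This is a completeness result and gives no unconditional lower bound. It shows that extending Theorem~\ref{thm:upper} to any one such class would extend it to all finite monoids. For aperiodic $\V$ the bound on preprocessing is not needed.

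$\bullet$ Completely regular classes behave differently, and we do not classify them. A group satisfies $\Id{c}$ only if it is abelian. Nevertheless, for solvable groups of bounded derived length, any number of changes per step can be handled deterministically (Theorem~\ref{thm:groups}). This improves both bounds of \cite{ADK} for abelian groups.

\paragraph{The techniques used}
For the algorithm, we use $\Id{c}$ to bring products into a normal form. The normal forms are paths in a polynomial-size graph in which every path has at most $2c+1$ edges belonging to any one generator. Reachability in such a graph can be updated by a variant of the rule of Dong and Su for acyclic graphs \cite{DS}.

For hardness we analyse identities with a single repeated letter, a familiar tool in the theory of monoid varieties (see \cite{Sa}). We show that the identities $\Id{c}$ can fail in only three ways, described by three kinds of cyclic monoid. Each kind lets us attach tests to the vertices in the path semigroup of \cite{JLL,Fl} without leaving the variety. The result is a form of coloured reachability, whose role as a complete dynamic problem goes back to \cite{MSVT,PI}. When the cyclic monoid is a group, there is room for only $O(\log n)$ independent generators to control the tests. We overcome this by using the muddling technique of \cite{DMSVZ} inside the reduction.

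\paragraph{Organization}
Section~\ref{sec:prelim} fixes the model and the algebraic terminology. Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:rigid} studies varieties in which the identities fail, and Section~\ref{sec:hard} derives the dichotomy. Section~\ref{sec:groups} treats solvable groups.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Complexity classes}
All circuits have polynomial size and unbounded fan-in and are dlogtime uniform. Depth $O(1)$ gives $\AC^0$, and depth $O(\log n)$ gives $\AC^1\supseteq\NL$. We use the standard facts that $\AC^0$ can add $O(\log n)$ integers of $O(\log n)$ bits, divide such integers with remainder, and count the ones in a string of length $n$ up to a threshold of $O(\log n)$ \cite{HAB,DLM}.

\paragraph{The parallel dynamic complexity model}
A $\DynAC^0$ algorithm builds a data structure from its initial input in $\AC^1$. Afterwards it updates the structure in $\AC^0$ after each change, and it answers queries in $\AC^0$. For $\CMM$ the initial input is a pair $(M,S)$, a change inserts or deletes one element of $S$, and a query names an element $t$. For a language, the initial input is a binary string, a change flips at most one bit, and the query asks whether the current string is in the language. A constant number of changes can be processed one after another within a single step.

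\paragraph{Monoids and varieties}
A \emph{variety} is a class of monoids defined by identities. A \emph{pseudovariety} is a class of finite monoids closed under submonoids, quotients and finite products. The finite members of a variety form a pseudovariety. If the variety is generated by a finite monoid $M$, its finite members all lie in the pseudovariety generated by $M$, because its finitely generated free monoids embed in finite powers of $M$.

A \emph{subgroup} of a monoid is a subsemigroup that is a group. A pseudovariety is \emph{aperiodic} if all subgroups of its members are trivial. It is \emph{completely regular} if every element of every member lies in a subgroup. We call it \emph{admissible} if
\begin{itemize}
\item[(i)] it is the class of finite members of a variety, or
\item[(ii)] only finitely many primes divide the orders of subgroups of its members.
\end{itemize}
Aperiodic pseudovarieties and those generated by one finite monoid are admissible.

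We need three kinds of cyclic monoid, each with a generator $a\ne1$:
\[
N=\gen{a\mid a^3=a^2},\qquad U=\gen{a\mid a^2=a},\qquad Z_p=\gen{a\mid a^p=1}\quad(p\text{ prime}).
\]
A pseudovariety that is not completely regular contains $N$. Indeed, if $x$ lies in no subgroup, then $1$ and $x$ each differ from all higher powers of $x$, so $\gen{x}$ maps onto $N$.

Finally, $\Id{c}$ implies $\Id{c+1}$, and $M$ satisfies $\Id{c}$ if and only if
\begin{equation}\label{eq:move}
uxyv=uyxv\qquad\text{for all }x,y\in M\text{ and }u,v\in(MxM)^c.
\end{equation}

\section{A Dynamic Algorithm for Monoids Satisfying $\Id{c}$}\label{sec:alg}

Let $\Gamma$ be a directed multigraph in which each edge is either unlabelled or labelled by an element of $M$. Let $\Gamma_S$ consist of the unlabelled edges and the edges with a label in $S$. A \emph{rank function of height $r$} for $x\in M$ is a map $\rho_x$ from the vertices to $\{0,\dots,r\}$ that never decreases along an edge of $\Gamma$ and strictly increases along every edge labelled $x$.

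\begin{lemma}\label{lem:rank}
Let $\rho_x$ be a rank function of height $r$, and let $S'$ arise from $S$ by inserting or deleting $x$. Let $R$ and $R'$ be the reflexive reachability relations of $\Gamma_S$ and $\Gamma_{S'}$, and let $E'$ be the edge relation of $\Gamma_{S'}$. Put $R_x=\{(\alpha,\beta)\in R:\rho_x(\alpha)=\rho_x(\beta)\}$. Then
\[
R'=\bigcup_{j=0}^{r}R_x\circ(E'\circ R_x)^j .
\]
\end{lemma}

\begin{proof}
A path between vertices of equal rank has no edge labelled $x$. So $R$ and $R'$ agree on such pairs, and the right side is contained in $R'$. Conversely, a path in $\Gamma_{S'}$ has at most $r$ edges that raise the rank, and the endpoints of each remaining segment form a pair in $R_x$.
\end{proof}

The Cayley graph need not have such rank functions, even when $M$ is commutative. We therefore build another graph.

\paragraph{The graph of normal forms}
Let $M=\{x_1,\dots,x_n\}$ satisfy $\Id{c}$. For $x,u\in M$ let $h_x(u)$ be the largest $j\le c$ with $u\in(MxM)^j$, where $(MxM)^0=M$. Then
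\begin{equation}\label{eq:h}
h_x(x)\ge1,\qquad h_x(uv)\ge\min\{c,\;h_x(u)+h_x(v)\}.
\end{equation}
Introduce a symbol $\bot$ with $h_x(\bot)=0$ for all $x$. The vertices of $\Gamma$ are the tuples $(p,q,u,v,i)$ with $p\in M\cup\{\bot\}$, $q,u,v\in M$ and $0\le i\le n$ such that $h_x(p)\le h_x(q)\le h_x(u)$ for all $x$.

A path reads a product in rounds. Here $u$ is the part already read, $v$ is the part still to be read, and $q$ and $p$ are the values of $u$ at the start of the current and the previous round. The edges are as follows.
\begin{enumerate}
\item \emph{Skip edges} $(p,q,u,v,i-1)\to(p,q,u,v,i)$, unlabelled.
\item \emph{Block edges} $(p,q,u,zv,i-1)\to(p,q,uz,v,i)$, labelled $x_i$. They exist when $z\in\gen{x_i}$ and $h_{x_i}(p)<c=h_{x_i}(q)$.
\item \emph{Letter edges} $(p,q,u,xv,n)\to(q,ux,ux,v,0)$, labelled $x$. They exist when $h_x(q)<c$ or $h_x(v)<c$.
\end{enumerate}
The graph has $O(n^5)$ vertices and does not depend on $S$.

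\begin{lemma}\label{lem:height}
Every $x\in M$ has a rank function of height $2c+1$ on $\Gamma$.
\end{lemma}

\begin{proof}
Let $x=x_j$. At a vertex $(p,q,u,v,i)$ set $\delta=1$ if $h_x(p)=c$, or if $h_x(q)=c$ and $i\ge j$. Otherwise set $\delta=0$. Define
\[
\rho_x=h_x(q)+\bigl(c-h_x(v)\bigr)+\delta .
\]
By \eqref{eq:h} and the condition $h_x(q)\le h_x(u)$, the first two summands never decrease along an edge. Skip and block edges keep $p,q$ and increase $i$, so they do not decrease $\delta$. If $\delta=1$ at the tail of a letter edge, then $h_x(q)=c$. Since $q$ is the first coordinate of the head, $\delta=1$ there too.

A block edge labelled $x$ takes $\delta$ from $0$ to $1$. By \eqref{eq:h}, a letter edge labelled $x$ increases the first summand if $h_x(q)<c$ and the second if $h_x(v)<c$.
\end{proof}

\begin{lemma}\label{lem:normal}
We have $t\in\gen{S}$ if and only if $\Gamma_S$ has a path from $(\bot,1,1,t,0)$ to a vertex whose fourth coordinate is $1$.
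\end{lemma}

\begin{proof}
Along an edge of $\Gamma_S$ the fourth coordinate changes from $zv$ to $v$ for some $z\in\gen{S}$. So such a path gives $t\in\gen{S}$.

Conversely, let $t$ be the value of a word of length $L$ over $S$. Call a word \emph{extendable} if it is a prefix of some word over $S$ of length $L$ and value $t$. Starting from the empty word, we grow an extendable word in rounds $k=1,2,\dots$. Let $q_0=\bot$, and let $q_k$ be the value of the word at the start of round $k$.

In round $k$ we go through $i=1,\dots,n$. If $x_i\in S$ and $h_{x_i}(q_{k-1})<c=h_{x_i}(q_k)$, we append $x_i^j$, where $j\ge0$ is \emph{as large as possible} subject to the word remaining extendable. We call this factor the block of $x_i$. After $i=n$ we stop if the word has length $L$. Otherwise we end the round by appending any single letter that keeps the word extendable.

The process ends with a word $w$ of length $L$ and value $t$. To the moment in round $k$ when $i$ indices have been processed, assign the tuple $(q_{k-1},q_k,u,v,i)$, where $u$ is the value of the word built so far and $v$ is the value of the rest of $w$. By \eqref{eq:h} these tuples are vertices. They form the required path, provided that each single letter meets the condition on letter edges.

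Suppose the letter $x$ appended at the end of round $k$ does not. Then $h_x(q_k)=c$, and the part $w_2$ of $w$ after this letter has its value in $(MxM)^c$. Let $k'\le k$ be least with $h_x(q_{k'})=c$. The block $x^j$ of $x$ was appended in round $k'$, so
\[
w=w_0\,x^j\,w_1\,x\,w_2 ,
\]
where the value of $w_0$ lies in $q_{k'}M\subseteq(MxM)^c$. By \eqref{eq:move}, the word $w_0x^{j+1}w_1w_2$ also has value $t$, and it has length $L$. Thus $w_0x^{j+1}$ is extendable, contrary to the choice of $j$.
\end{proof}

\paragraph{Handling insertions and deletions}
In preprocessing we compute the sets $\gen{x}$, the functions $h_x$ and $\rho_x$, the graph $\Gamma$, and the reachability relation of $\Gamma_S$ for the initial $S$. All of this is in $\AC^1$. By Lemmas~\ref{lem:rank} and~\ref{lem:height}, an insertion or deletion requires $O(c)$ compositions of relations of polynomial size, which is in $\AC^0$. By Lemma~\ref{lem:normal}, a query is a disjunction of stored bits. This proves our first theorem.

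\begin{theorem}\label{thm:upper}
For every fixed $c\ge1$, $\CMM$ for monoids satisfying $\Id{c}$ has a deterministic $\DynAC^0$ algorithm under $O(1)$ insertions and deletions per step.
\end{theorem}

\section{Varieties in Which the Identities Fail}\label{sec:rigid}

Let $\W$ be a noncommutative variety containing $N$. For a vector $e=(e_0,\dots,e_\ell)$ of nonnegative integers put
\[
w(e)=x^{e_0}y_1x^{e_1}y_2\cdots y_\ell x^{e_\ell}.
\]
For vectors of equal length, write $e\sim f$ if $\W$ satisfies $w(e)=w(f)$. We write $\one$ for an all-ones vector. The first lemma is folklore.

\begin{lemma}\label{lem:shape}
If $\W$ satisfies $w(e)=w'$, then $w'=w(f)$ for a vector $f$ of the same length as $e$.
\end{lemma}

\begin{proof}
Substitute $a\in N$ for one letter and $1$ for all others. This shows that $w'$ contains each $y_i$ exactly once, and no letter other than $x$ and the $y_i$. If $y_j$ preceded $y_i$ in $w'$ for some $i<j$, then erasing all other letters would give $y_iy_j=y_jy_i$.
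\end{proof}

We will often use the following \emph{replacement rule}. Let $e\sim f$ have length $\ell+1$, and let $g$ be any vector with positions $j_0<\dots<j_\ell$ such that $g_{j_r}\ge e_r$ for all $r$. Then $g\sim g'$, where $g'$ is obtained by adding $f_r-e_r$ at position $j_r$ for each $r$. To see this, mark a factor $x^{e_r}$ inside the power of $x$ at position $j_r$ of $w(g)$. The part of $w(g)$ from the first marked factor to the last is a substitution instance of $w(e)$.

\begin{lemma}\label{lem:gap}
If $\one\sim f$ for a vector $f$ of length $m+1\ge2$ with a zero entry, then $\W$ satisfies $\Id{m}$.
\end{lemma}

\begin{proof}
Let $f_r=0$. Each side of $\Id{m}$ has $2m+1$ occurrences of $x$. On both sides mark the first $r$ occurrences, the middle one, and the last $m-r$. Apply $w(\one)=w(f)$ to the marked occurrences. The middle occurrence disappears, and the two sides become the same word.
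\end{proof}

\paragraph{Three kinds of rigidity}
Let $\ell\ge1$. In the following definitions $e$ and $f$ range over vectors of length $\ell+1$.
\begin{itemize}
\item $\W$ is \emph{$(N,\ell)$-rigid} if $e\sim f$ implies $e=f$ whenever $e$ is a $0/1$ vector.
\item For $Q=U$ or $Q=Z_p$, $\W$ is \emph{$(Q,\ell)$-rigid} if $e\sim f$ implies $a^{e_r}=a^{f_r}$ in $Q$ for all $r$.
\end{itemize}
Appending zeros to $e$ and $f$ preserves $\sim$. So in a rigid variety the same implication holds for all shorter vectors.

\begin{lemma}\label{lem:three}
If $\W$ does not satisfy $\Id{6\ell}$, then it is $(Q,\ell)$-rigid for $Q=N$, for $Q=U$, or for some $Q=Z_p$.
\end{lemma}

\begin{proof}
Assume $\W$ is not $(N,\ell)$-rigid, so that $e\sim f$ for some $0/1$ vector $e$ and some $f\ne e$. The replacement rule gives $\one\sim\one+d$ with $d=f-e\ne0$. Since $\Id{\ell}$ fails, Lemma~\ref{lem:gap} shows that $\one+d$ has no zero entry. Hence $d\ge0$, and some entry of $d$ is positive. Applying $\one\sim\one+d$ repeatedly at consecutive positions, we can therefore \emph{pump}: if the entries of a vector at positions $j-\ell,\dots,j+\ell$ are positive, then entry $j$ can be made arbitrarily large, with no entry decreased and no entry outside this range changed.

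Write $i\to j$ if there are vectors $e'\sim f'$ of length $\ell+1$ and an index $r$ with $e'_r=i$ and $f'_r=j$. This relation is reflexive and symmetric. By the replacement rule, $i\to j$ implies $i+1\to j+1$. So its transitive closure $\theta$ is a congruence of $(\mathbb{Z}_{\ge0},+)$.

We claim that $\theta$ does not relate $1$ to $0$. Suppose there is a chain $1=i_0\to i_1\to\dots\to i_s=0$, whose $k$th step is witnessed by $e^{(k)}\sim f^{(k)}$ at index $r_k$. Let $K$ be the sum of all entries of $e^{(1)},\dots,e^{(s)}$. Start from the all-ones vector with positions $0,\dots,6\ell$. Pump the $\ell$ \emph{left positions} $\ell,\dots,2\ell-1$ and the $\ell$ \emph{right positions} $4\ell+1,\dots,5\ell$ until their entries are at least $K$. The central entry, at position $3\ell$, is still $1$.

Now apply $e^{(k)}\sim f^{(k)}$ for $k=1,\dots,s$ in turn. Place index $r_k$ at the centre, the smaller indices at left positions, and the larger indices at right positions. Before step $k$ the central entry is $i_{k-1}$, and the other entries involved are large enough by the choice of $K$. So the replacement rule applies each time. The final vector has central entry $0$, and Lemma~\ref{lem:gap} gives $\Id{6\ell}$. This contradiction proves the claim.

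If the $\theta$-class of $0$ is $\{0\}$, then $\W$ is $(U,\ell)$-rigid. Otherwise $\mathbb{Z}_{\ge0}/\theta$ is a finite cyclic group, which is nontrivial by the claim. Then $\W$ is $(Z_p,\ell)$-rigid for any prime $p$ dividing its order.
\end{proof}

We need one $Q$ that works for all $\ell$. This is the only use of admissibility.

\begin{proposition}\label{prop:uniform}
Let $\V$ be an admissible pseudovariety that is not completely regular and satisfies no $\Id{c}$. There is a monoid $Q$, equal to $N$, $U$ or some $Z_p$, with the following property. For every $\ell$, some noncommutative $(Q,\ell)$-rigid variety containing $N$ has all its finite members in $\V$. If $\V$ is aperiodic, then $Q$ can be chosen from $\{N,U\}$.
\end{proposition}

\begin{proof}
Recall that $N\in\V$. It suffices to find a $Q$ that works for infinitely many $\ell$.

In case (i), let $\W$ be the defining variety. It is $(Q_\ell,\ell)$-rigid for some $Q_\ell$, for every $\ell$, by Lemma~\ref{lem:three}. If $e\sim f$ always implies $e=f$, take $Q=N$. Otherwise fix $e\sim f$ and $r$ with $e_r\ne f_r$. For large $\ell$, $Q_\ell=Z_p$ forces $p$ to divide $e_r-f_r$. So the $Q_\ell$ take finitely many values, and one value occurs infinitely often.

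In case (ii), choose $M_\ell\in\V$ violating $\Id{6\ell}$, and let $\W_\ell$ be the variety generated by $N\times M_\ell$. Its finite members lie in $\V$, and it is $(Q_\ell,\ell)$-rigid for some $Q_\ell$. It also satisfies $x^j=x^{j+\pi}$ for large $j$, where $\pi$ is the least common multiple of the orders of the subgroups of $M_\ell$. So $Q_\ell=Z_p$ forces $p$ to divide $\pi$. Again the $Q_\ell$ take finitely many values, and none is a $Z_p$ if $\V$ is aperiodic.
\end{proof}

\section{Dynamic Hardness and the Dichotomy}\label{sec:hard}

Let $\V$ and $Q$ be as in Proposition~\ref{prop:uniform}. We first construct members of $\V$ that encode graphs with tests at their vertices.

\paragraph{Path monoids with tests}
Let $k\ge1$, $m\ge2$ and $A=Q^k$. Fix a map $\gamma:\{1,\dots,m\}\to\{1,a\}^k\subseteq A$. Let $I$ be a possibly empty ideal of $A$ that contains neither $1$ nor any $\gamma(v)$. If $Q=N$, we require that $I$ contain every vector with a coordinate $a^2$.

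The monoid $P=P(\gamma,I)$ consists of a zero, the elements of $A\setminus I$, and the quadruples $(\alpha,u,v,\beta)$ with $\alpha,\beta\in A\setminus I$ and $1\le u<v\le m$. Elements of $A\setminus I$ multiply as in $A$, and for $\eta\in A\setminus I$ we set
\begin{gather*}
\eta\,(\alpha,u,v,\beta)=(\eta\alpha,u,v,\beta),\qquad
(\alpha,u,v,\beta)\,\eta=(\alpha,u,v,\beta\eta),\\
(\alpha,u,v,\beta)(\alpha',u',v',\beta')=
\begin{cases}
(\alpha,u,v',\beta')&\text{if }v=u'\text{ and }\beta\alpha'=\gamma(v),\\
0&\text{otherwise.}
\end{cases}
\end{gather*}
A result that lies in $I$ or has a component in $I$ is replaced by $0$.

For $I=\emptyset$ this is associative, since both bracketings of a triple product impose the same conditions at the junctions between quadruples. In that monoid, $0$ and the elements involving $I$ form an ideal, because no $\gamma(v)$ lies in $I$. In general $P$ is the Rees quotient by this ideal. We write $[u,v]$ for $(1,u,v,1)$.

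\begin{lemma}\label{lem:inV}
The monoid $P$ belongs to $\V$.
\end{lemma}

\begin{proof}
Take a $(Q,m)$-rigid variety $\W$ from Proposition~\ref{prop:uniform}. Let $X$ be the alphabet with letters $x_1,\dots,x_k$ and $y_{uv}$ for $u<v$. Evaluate words over $x_1,\dots,x_k$ in $A$ by sending $x_j$ to the generator $a$ of the $j$th factor. Together with $y_{uv}\mapsto[u,v]$, this induces a surjective homomorphism $\varphi:X^*\to P$. We have $\varphi(w)\ne0$ exactly when
\[
w=z_0\,y_{v_0v_1}\,z_1\,y_{v_1v_2}\cdots y_{v_{r-1}v_r}\,z_r\qquad(r\ge0),
\]
where the $z_i$ are words over $x_1,\dots,x_k$, the values of $z_0$ and $z_r$ are outside $I$, and $z_i$ has value $\gamma(v_i)$ for $0<i<r$. The element $\varphi(w)$ is determined by the sequence of $y$-letters and the values of the $z_i$. Since $v_0<\dots<v_r$, the $y$-letters are distinct and $r<m$.

Suppose that $\W$ satisfies $w=w'$ and that $\varphi(w)\ne0$. Fix $j$, and erase from both words all $x$-letters other than $x_j$. Up to renaming, the left side becomes $w(e)$, where $e_i$ counts the occurrences of $x_j$ in $z_i$. By Lemma~\ref{lem:shape} the right side becomes some $w(f)$. In particular $w'$ has the same sequence of $y$-letters as $w$. If $Q=N$, then $e$ is a $0/1$ vector, because no $z_i$ has its value in $I$. So in every case rigidity gives $a^{e_i}=a^{f_i}$ for all $i$. As this holds for every $j$, we get $\varphi(w')=\varphi(w)$.

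By symmetry, if $\W$ satisfies $w=w'$ and $\varphi(w)=0$, then $\varphi(w')=0$. Hence $\varphi$ factors through the free monoid of $\W$ on $X$. Thus $P\in\W$, and $P$ is finite.
\end{proof}

\begin{lemma}\label{lem:path}
Let $E$ be a set of pairs $(u,v)$ with $u<v$, let $T\subseteq A\setminus I$, and put $S=\{[u,v]:(u,v)\in E\}\cup T$. Then $[1,m]\in\gen{S}$ if and only if $E$ contains a path from $1$ to $m$ such that, for every inner vertex $v$, $\gamma(v)$ lies in the submonoid of $A$ generated by $T$.
\end{lemma}

\begin{proof}
In a product over $S$ with value $[1,m]$, the factors $[u,v]$ trace a path from $1$ to $m$, and the factors from $T$ at an inner vertex $v$ multiply to $\gamma(v)$. Conversely, given such a path, insert at each inner vertex $v$ a product over $T$ with value $\gamma(v)$. None of its partial products lies in $I$, because $\gamma(v)\notin I$.
\end{proof}

\paragraph{Computations with tests}
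Consider a nondeterministic logspace machine with some configurations designated as \emph{tests}. Whether a configuration is a test, and what it tests, is determined by the state and the work tapes. After adding a clock, we may number the configurations for inputs of length $n$ as $1,\dots,m$, with $m=n^{O(1)}$, so that every transition increases the number. We may also assume that $1$ is initial, that $m$ is the only accepting configuration, and that neither is a test. We take the transitions as $E$, and we set $\gamma(v)=1$ when $v$ is not a test.

The aperiodic case now has a direct reduction.

\begin{proposition}\label{prop:aperiodic}
Let $Q\in\{N,U\}$ and $L\in\NL$. From $1^n$ one can compute in logspace a monoid $P\in\V$, a set $S_0\subseteq P$, and elements $t$ and $g_{j,b}$ of $P$ for $1\le j\le n$ and $b\in\{0,1\}$, such that for all $\xi\in\{0,1\}^n$,
\[
\xi\in L\iff t\in\gen{S_0\cup\{g_{1,\xi_1},\dots,g_{n,\xi_n}\}}.
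\]
\end{proposition}

\begin{proof}
Take $k=2n$, and let the $g_{j,b}$ be the $2n$ standard generators of $A$. Let $I$ consist of all elements of $A$ other than $1$ and these generators. This is an ideal because $Q\in\{N,U\}$, and $P$ has $O(n^2m^2)$ elements. Modify a machine for $L$ so that, instead of reading input bit $j$, it guesses a value $b$ and passes through a test $v$ with $\gamma(v)=g_{j,b}$. Its transitions $E$ no longer depend on $\xi$. The element $g_{j,b}$ is generated by $g_{1,\xi_1},\dots,g_{n,\xi_n}$ exactly when $b=\xi_j$. Now apply Lemmas~\ref{lem:inV} and~\ref{lem:path} with $S_0=\{[u,v]:(u,v)\in E\}$ and $t=[1,m]$.
\end{proof}

Here a bit flip costs one deletion and one insertion, and the monoid is preprocessed only once. So this reduction also applies if polynomial-time or unrestricted preprocessing is allowed for both problems.

\paragraph{Reducing through a short list of changes}
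For $Q=Z_p$ the group $A$ has no nonempty proper ideal, so polynomial size forces $k=O(\log n)$. We therefore store an old copy of the input in $E$ and only the recent changes in $T$. The argument works for every $Q$.

\begin{proposition}\label{prop:hard}
If $\CMM(\V)\in\DynAC^0$, then $\NL\subseteq\DynAC^0$. It suffices that the algorithm for $\CMM(\V)$ support insertions.
\end{proposition}

\begin{proof}
Let $L\in\NL$ and consider inputs of length $n$. Describe a change by the position $i\in\{1,\dots,n\}$ that is flipped, or by $i=0$ if none is. Put $b=\lceil\log_2(n+1)\rceil$, $D=2b$ and $k=D+b$. For $1\le\tau\le D$ and $0\le i\le n$ define $g_{\tau,i}\in\{1,a\}^k$ as follows. Among the first $D$ coordinates, exactly the $\tau$th is $a$. The last $b$ coordinates spell $i$ in binary, with digit $\epsilon$ written as $a^\epsilon$.

For any $i_1,\dots,i_D$ and $T=\{g_{1,i_1},\dots,g_{D,i_D}\}$ we have, in $A$,
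\begin{equation}\label{eq:register}
g_{\tau,i}\in\gen{T}\iff i=i_\tau .
\end{equation}
Indeed, suppose $g_{\tau,i}=\prod_\sigma g_{\sigma,i_\sigma}^{e_\sigma}$. The first $D$ coordinates give $a^{e_\tau}=a$, and $a^{e_\sigma}=1$ for $\sigma\ne\tau$. All coordinates of the elements of $T$ are $1$ or $a$, so the product equals $g_{\tau,i_\tau}$.

Consider the following machine with input $\xi$. It simulates a machine for $L$. Whenever input bit $j$ is needed, it goes through $\tau=1,\dots,D$, each time guessing a number $i$ and passing through a test $v$ with $\gamma(v)=g_{\tau,i}$. It then continues with the bit $\xi_j$, flipped once for each of these $D$ guesses that equals $j$. This takes logarithmic space. Let $E_\xi$ be its set of transitions.

Let $I$ be the set of vectors with a coordinate $a^2$ if $Q=N$, and let $I=\emptyset$ otherwise. Then $P=P(\gamma,I)$ lies in $\V$, depends only on $n$, and has $O(|Q|^{2k}m^2)=n^{O(1)}$ elements. Its table and the set $S_\xi=\{[u,v]:(u,v)\in E_\xi\}$ are computable in logspace. By Lemma~\ref{lem:path} and \eqref{eq:register}, $[1,m]\in\gen{S_\xi\cup T}$ holds exactly when some accepting computation guesses correctly at every test. That is,
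\begin{equation}\label{eq:red}
[1,m]\in\gen{S_\xi\cup T}\iff\text{the string obtained from $\xi$ by the changes $i_1,\dots,i_D$ is in $L$.}
\end{equation}

To maintain $L$, we start a new thread after every step $s$. The thread copies the current string $\xi$ and records the changes $i_1,\dots,i_D$ as they arrive in steps $s+1,\dots,s+D$. It works in three stages.
\begin{enumerate}
\item During its first $b$ steps it builds $(P,S_\xi)$ and runs the preprocessing of the assumed algorithm on this pair. This is a circuit of depth $O(\log n)$, so $O(1)$ layers per step suffice.
\item In its step $b+j$, for $1\le j\le b$, it inserts $g_{2j-1,i_{2j-1}}$ and $g_{2j,i_{2j}}$. Both changes have already arrived, since $2j\le b+j$.
\item After its step $D$ it queries $[1,m]$ and terminates. By \eqref{eq:red}, the result is the correct answer for time $s+D$.
\end{enumerate}
Only $O(\log n)$ threads are alive at once, and each does $\AC^0$ work per step. To cover the first answers, our own preprocessing simulates $D$ steps without changes before time $0$, which is in $\AC^1$.
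\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $\V$ be an admissible pseudovariety that is not completely regular.
\begin{enumerate}
\item If $\V$ satisfies $\Id{c}$ for some $c$, then $\CMM(\V)\in\DynAC^0$.
\item Otherwise, $\CMM(\V)\in\DynAC^0$ if and only if $\NL\subseteq\DynAC^0$.
\end{enumerate}
If $\V$ is aperiodic, the second statement remains true when $\DynAC^0$ is defined with polynomial-time or unrestricted preprocessing instead of $\AC^1$ preprocessing.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} and Propositions~\ref{prop:uniform}, \ref{prop:aperiodic} and~\ref{prop:hard} give everything except the ``if'' direction of the second statement. For that, encode $S$ by its characteristic vector. The triples $(M,S,t)$ with $t\in\gen{S}$ form a language in $\NL$, and a change to $S$ flips one bit. Run one copy of the dynamic algorithm for this language for each $t\in M$.
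\end{proof}

\begin{corollary}\label{cor:examples}
The second case of Theorem~\ref{thm:main} applies to the pseudovariety generated by each of the following:
\begin{enumerate}
\item the finite nilpotent semigroups with an identity adjoined;
\item the six-element Brandt monoid, formed by $0$, $1$ and the $2\times2$ matrix units $e_{ij}$;
\item $G\times N$, for any finite nonabelian group $G$.
\end{enumerate}
\end{corollary}

\begin{proof}
All three are admissible and not completely regular. In the first, a free nilpotent semigroup of sufficiently large class separates the two sides of $\Id{c}$. In the second, put $x=e_{11}$, $y=e_{12}$, $z_1=e_{21}$, and set all other letters to $1$. The two sides become $e_{11}$ and $0$. In the third, cancellation in $G$ turns $\Id{c}$ into $xy=yx$.
\end{proof}

\section{Solvable Groups of Bounded Derived Length}\label{sec:groups}

Theorem~\ref{thm:main} excludes completely regular classes. We now show that the identities $\Id{c}$ do not mark the limit of tractability there. The proof combines two classical tools, duality for finite abelian groups and Schreier's lemma.

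\paragraph{Preprocessing the table}
Fix $d$, and let $G$ be a group of order $n$ with derived series $G=G_0\ge\dots\ge G_d=1$. We compute this series and all powers $g^e$ with $0\le e\le n$. For each abelian group $A_j=G_j/G_{j+1}$ we compute a decomposition into cyclic factors, which is possible in $\AC^1$ \cite[Proposition~9]{ADK}. From it we obtain in logspace:
\begin{itemize}
\item the coordinates in $A_j$ of every element of $G_j$;
\item a representative of every coset of $G_{j+1}$ in $G_j$;
\item the table of pairs $(\chi,g)$ with $\chi$ a character of $A_j$, $g\in A_j$ and $\chi(g)=1$.
\end{itemize}
Characters are named by coordinate vectors, so there are $|A_j|\le n$ names. The circuits below receive these tables as input.

\begin{lemma}\label{lem:dual}
Given any $B\subseteq A_j$, the subgroup $\gen{B}$ is computable in $\AC^0$.
\end{lemma}

\begin{proof}
The characters of $A_j/\gen{B}$ separate its elements. So $g\in\gen{B}$ if and only if every character of $A_j$ that is trivial on $B$ is trivial on $g$. This is a first-order condition on $B$ and the tables.
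\end{proof}

\begin{lemma}\label{lem:product}
The product of $m\le\log_2n$ given elements of $G$ is computable in $\AC^0$.
\end{lemma}

\begin{proof}
We treat $g_1,\dots,g_m\in G_j$ by downward induction on $j$. The case $j=d$ is trivial. For $j<d$, let $r_0=1$, and let $r_i$ be the representative of $g_1\cdots g_iG_{j+1}$. All $r_i$ are found in parallel by adding coordinates. The elements $g_i'=r_{i-1}g_ir_i^{-1}$ lie in $G_{j+1}$, and $g_1\cdots g_m=g_1'\cdots g_m'\,r_m$.
\end{proof}

\begin{theorem}\label{thm:groups}
Fix $d$. For solvable groups $G$ of derived length at most $d$, after $\AC^1$ preprocessing of the table alone, $\gen{S}$ is computable in $\AC^0$ from any $S\subseteq G$. In particular, membership is in deterministic $\DynAC^0$ under arbitrarily many insertions and deletions per step.
\end{theorem}

\begin{proof}
We treat $S\subseteq G_j$ by downward induction on $j$, the case $j=d$ being trivial. Let $j<d$ and $H=\gen{S}$, and write $\bar s$ for the image of $s$ in $A_j$. Order $S$ by the numbering of the table. Using Lemma~\ref{lem:dual} in parallel, mark each $s\in S$ for which $\bar s$ is not generated by the images of the earlier elements. Each marked element at least doubles the subgroup generated so far. So there are $m\le\log_2n$ of them, and they can be listed in order as $s_1,\dots,s_m$ in $\AC^0$.

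Again by Lemma~\ref{lem:dual}, find the least positive $o_i$ with $\bar s_i^{\,o_i}\in\gen{\bar s_1,\dots,\bar s_{i-1}}$. Every element of the image of $H$ in $A_j$ is the image of exactly one product
\[
s_1^{e_1}\cdots s_m^{e_m},\qquad 0\le e_i<o_i .
\]
Thus these products form a transversal $T$ of $K=H\cap G_{j+1}$ in $H$, and $1\in T$. Since $o_i\ge2$ and $\prod_io_i\le n$, an exponent vector occupies $\sum_i\lceil\log_2o_i\rceil\le2\log_2n$ bits. We can therefore try all exponent vectors in parallel and obtain $T$ by Lemma~\ref{lem:product}.

By Schreier's lemma, $K$ is generated by
\[
S'=\{t_1st_2^{-1}:t_1,t_2\in T,\ s\in S\}\cap G_{j+1}.
\]
This set is computable in $\AC^0$. The induction hypothesis gives $K=\gen{S'}$, and then $H=KT$.
\end{proof}

For example, membership is in $\DynAC^0$ for the pseudovariety generated by the symmetric group $S_3$, by Theorem~\ref{thm:groups}, and for the one generated by the three-element monoid $N$, by Theorem~\ref{thm:upper}. By Corollary~\ref{cor:examples}, a $\DynAC^0$ algorithm for their join would give one for every language in $\NL$.

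\end{document}
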